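# Soft Labels Make Depth Trainable: End-to-End Gradient Descent Distills Deep Teachers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study why a deep network can learn from a teacher's soft labels what it cannot learn from hard labels. The student is a randomly initialized residual network. All of its blocks are trained together by gradient descent on the distillation loss, with weight decay and a penalty against exploding signals.

We prove that, under *every* input distribution, the student learns any teacher whose logits solve a stable system of low-degree equations. The class includes every Boolean circuit of logarithmic depth whose gate values are mixed into the logits by an unknown well-conditioned matrix. For these teachers the sample size, network size and training time are polynomial. Learning the same teachers from hard labels is cryptographically hard, and kernel methods need exponentially many features even with soft labels.

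The proof shows that an energy is almost monotone across the layers of a trained residual network. This rules out bad stationary points in the region that gradient descent explores.

## 1 Introduction

Knowledge distillation [4, 9] trains a student network on the output probabilities of a teacher, which is often an ensemble. The student can then outperform the same network trained on hard labels. The extra information in the soft labels is called *dark knowledge*.

Allen-Zhu and Li [1] explained this through feature learning. In their multi-view distribution, each class has several features. Hard-label training finds only some of them, and an ensemble's soft labels make the student find the rest. Their theorem concerns two-layer networks, one family of distributions, and a truncated distillation update. Each feature is a direction in input space.

In a deep teacher, features are computed from other features. The student must rebuild this hierarchy from a loss placed only at its last layer, and nobody tells it which combinations of logits are the simple ones.

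> **Our question:** Can backpropagation through a deep student extract a hierarchy of features from soft labels, efficiently and without assumptions on the input distribution? Can it do so when no efficient algorithm could learn from the hard labels?

### 1.1 Our Results at a High Level

We answer both questions positively for a class of teachers that we call *stable*.

- **End-to-end distillation succeeds** (Theorem 1). Gradient descent on a deep residual network learns every stable teacher under every input distribution. There is one learning rate, no layerwise schedule, and no target for any hidden layer. The teacher may depend on the student's training inputs.

- **Deep teachers are stable** (Theorem 2). Suppose the logits are an unknown injective affine function of the teacher's units. Training then takes polynomial time for circuits of logarithmic depth and for nonexpansive gated recurrences of any depth. It takes quasi-polynomial time for tanh networks of logarithmic depth with bounded weight norms and pre-activations.

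- **Soft labels, averaging and feature learning each matter** (Theorem 3). There is a family of two-member ensembles that the student learns in polynomial time. Unless RSA can be inverted, no efficient algorithm learns them from hard labels, or from the exact soft labels of either member alone. Kernel methods fail unconditionally.

### 1.2 What We Do Not Prove

The teacher is given. We do not show that training on hard labels produces a stable teacher. The examples in Theorem 2 have at least as many classes as units.

The student is polynomially larger than the teacher, so the result is about learning and gives no compression. The temperature must be high, the stability penalty is an addition to the usual objective, and the polynomials have large degree.

## 2 Our Methodology and Intuition

### 2.1 Distillation in Deep Networks vs. Earlier Theory

Optimization guarantees for distillation are known for linear and generalized linear models [17, 24] and in the kernel regime [11]. With feature learning, they are known for two-layer networks on particular distributions [1, 14, 16].

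The closest result for deep networks is due to Daniely [7]. He shows that *layerwise* training of residual networks learns hierarchies of labels, in which each label is a simple function of simpler ones. The idea that a rich output can carry a hierarchy comes from that work and from work on intermediate supervision [22]. His hierarchies can have polynomial depth, which our result for circuits does not reach. His intermediate concepts are individual labels, whereas ours are mixed in an unknown basis. The analysis of random hierarchy models in [18] is also layerwise.

Less is known about joint training. Allen-Zhu and Li [2] treat depth up to about $\log\log d$, with distributional assumptions and rapidly decaying contributions from higher layers. Results for residual networks give comparisons with linear predictors [20] or local convergence of the training loss [5]. The universality theorem of [3] builds a learning algorithm into the initial network.

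We know of no earlier distribution-free, polynomial-time guarantee for jointly training a randomly initialized deep network on arbitrary circuits of logarithmic depth, even when every gate value is supplied as an output label.

### 2.2 Our Approach: A Student That Checks Its Own Output

Let $x\in\{\pm1\}^d$, fix unknown indices $i_1,\dots,i_D$, and put $g_0=1$ and $g_j=x_{i_j}g_{j-1}$. The hard label is the parity $g_D$. Suppose the logit vector $y$ is an unknown rotation of $(g_1,\dots,g_D)$.

Consider a student $F$ whose error $F-y$ is orthogonal to every quadratic function of the pair $(x,F(x))$. This condition is invariant under rotations, so we may undo the rotation. The first error coordinate $F_1-x_{i_1}$ is itself such a function, so it vanishes. The second error coordinate then equals $F_2-x_{i_2}F_1$, so it vanishes too. Continuing gives $F=y$.

It therefore suffices to train a student that cannot be improved by one more simple layer reading its input *and its own output*.

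### 2.3 Why Backpropagation Finds Such a Student

A network of fixed depth has no spare layer. Its last block nearly sees the final output, but it is only one of $L$ blocks, and weight decay might be holding it back.

We show that this cannot happen at a stationary point. Suppose one more layer could reduce the loss at rate $a$, and the weight decay is $\lambda$. The last block then carries a regularization cost of order $a^2/\lambda$. Each block can imitate the next one, and we deduce that *every* block carries nearly that cost or more. The average cost is at most the initial loss. Hence $a=O(\sqrt\lambda)$, uniformly in the depth.

### 2.4 Significance and Origins of the Technique

The Hamiltonian form of backpropagation is classical; see [13]. Conservation of energy across layers has been studied for regularized residual networks by Owhadi [15] and by Jacot and Kaiser [10]. Błasiok et al. [6] proposed that trained networks cannot be improved by simple post-processing, and derived calibration from that property.

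Our main step proves a version of this property for the iterates of gradient descent, at polynomial depth and width. We then show that it forces recovery of the teacher.

Writing feedforward networks as monotone equilibria follows [19, 23]. Our penalty is a one-sided form of Jacobian regularization [8]. The generalization argument adapts the all-layer margin [21].

## 3 Problem Setup

### 3.1 Data, Teachers and Notation

Inputs lie in a subset $\mathcal X$ of the unit ball of $\mathbb R^d$ and follow an arbitrary distribution $\mathcal D$. There are $k+1$ classes. Softmax ignores a common shift, so we center logit vectors and identify the zero-sum vectors isometrically with $\mathbb R^k$.

A *teacher* is a measurable map $y:\mathcal X\to\mathbb R^k$ with $\|y(x)\|\le1$. A different scale can be absorbed into the temperature. The *hard label* of $x$ is the class with the largest logit.

We write $z=(x,h)\in\mathbb R^{d+k}$, and $\partial_h$ for the Jacobian in $h$. Norms of the student's parameters are Frobenius norms. Other matrix norms are operator norms unless marked.

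**Definition 3.1** (stable teacher). A teacher $y$ is *$(q,\kappa,\varepsilon)$-stable* if there is a polynomial map $u(z)=\sum_{|\alpha|\le q}u_\alpha z^\alpha$ into $\mathbb R^k$, with $\sum_\alpha\|u_\alpha\|\le1$, such that for every $x\in\mathcal X$:

1. $\|u(x,y(x))\|\le\kappa\varepsilon$;
2. $\langle \Delta,\partial_hu(x,h)\Delta\rangle\le-\kappa\|\Delta\|^2$ for all $\|h\|\le3$ and all $\Delta\in\mathbb R^k$.

The learner does not know $u$. Only the equation has low degree: its solution $y(x)$ can have very high degree in $x$. The tolerance $\varepsilon$ also allows slightly inaccurate logits.

### 3.2 Learner Network

The student has $L$ residual blocks of width $m$:
$$h_0=0,\qquad h_{l+1}=h_l+\tfrac1L v_l(x,h_l),\qquad F(x)=h_L,$$
$$v_l(z)=V_l\phi_l(z),\qquad \phi_l(z)=m^{-1/2}\tanh(W_lz+b_l).$$
Initially $V_l=0$. The entries of $W_l$ are uniform on $[-s,s]$, those of $b_l$ are uniform on $[-1,1]$, and all are independent. Let $\theta$ collect all parameters. A *row* is a row of some matrix $[W_l,b_l]$.

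**Training.** Draw $x_1,\dots,x_n$ independently from $\mathcal D$ and set $y_i=y(x_i)$. Let $h_{l,i}$ be the hidden states on $x_i$. The distillation loss at temperature $\tau$ is
$$\ell(F,y)=(k+1)\tau^2\,\mathrm{KL}\big(\mathrm{softmax}(y/\tau)\,\big\|\,\mathrm{softmax}(F/\tau)\big).$$
For $\tau=\infty$ we take its limit $\frac12\|F-y\|^2$.

For a square matrix $A$, let $P(A)$ be the sum of the squares of the positive eigenvalues of $(A+A^\top)/2$. The objective is
$$J(\theta)=\frac1n\sum_i\ell(F(x_i),y_i)+\frac\lambda L\sum_l\|V_l\|^2+\sum_i\Big[\big(\|F(x_i)-y_i\|-1\big)_+^2+\frac1L\sum_lP\big(\partial_hv_l(x_i,h_{l,i})\big)\Big].$$
The last sum is the *stability penalty*. It vanishes unless an output is far from its label or a block expands distances to first order. We run gradient descent on all parameters:
$$\theta_{t+1}=\theta_t-\eta\nabla J(\theta_t).$$

**Definition 3.2.** A parameter vector $\theta$ is *tame* if $J(\theta)\le1$ and every row is within distance $m^{-1/4}$ of its initial value.

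The rows will move very little. Feature learning takes place in the states $h_l$, which are the inputs of later blocks.

## 4 Main Theorems and Explanations

**Theorem 1** (end-to-end distillation). *Let $q\ge2$, $\kappa\in(0,1]$ and $\varepsilon,\delta\in(0,\frac12]$. Put*
$$\mathcal N=\Big(\frac{q^qdk}{\kappa\varepsilon}\Big)^q\log\frac2\delta .$$
*There are hyperparameters with $n,L,m,T,1/s,1/\lambda,1/\eta\le\mathrm{poly}(\mathcal N)$, and a threshold $\tau_0=q^{O(q)}/\kappa$, with the following property. Fix any $\mathcal D$ and any $\tau\in[\tau_0,\infty]$. With probability at least $1-\delta$ over the inputs and the initialization, simultaneously for all $(q,\kappa,\varepsilon)$-stable teachers:*

- *(no bad stationary points) every tame $\theta$ with $\|\nabla J(\theta)\|\le L^{-2}$ satisfies*
$$\mathbb E_{x\sim\mathcal D}\|F(x)-y(x)\|^2\le(14\varepsilon)^2;$$
- *(training reaches them) the iterates $\theta_0,\dots,\theta_{T-1}$ are all tame, and at least 99% of them satisfy this gradient bound.*

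For fixed $q$, everything is polynomial in $d,k,1/\kappa,1/\varepsilon$ and $\log(1/\delta)$. Since one event covers all stable teachers, the teacher may have been fitted on $x_1,\dots,x_n$ themselves.

### 4.1 Deep Teachers Are Stable

Let $g(x)\in\mathbb R^N$ list the values of a network's units. We say that a teacher *exposes $g$ with condition $B\ge2$* if
$$y(x)=Mg(x)+c,$$
where $M$ has full column rank and $\|M\|,\|M^+\|,\|c\|\le B$. Here $M^+$ is the pseudoinverse. The wiring, the weights, $M$ and $c$ are all unknown to the student.

**Theorem 2** (examples). *Suppose $y$ exposes $g$ with condition $B$.*

*(a) Let $\mathcal X\subseteq\{\pm d^{-1/2}\}^d$. Let $g$ list the $\pm1$ gate values of any circuit of fan-in two and depth $D$ on the bits $\sqrt d\,x$. Then $y$ is $(3,\kappa,0)$-stable with $1/\kappa\le\mathrm{poly}(d,k,B)\,2^{O(D)}$.*

*(b) Let $g=(g_1,\dots,g_D)$ consist of vectors with $g_0=0$ and*
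$$g_j=A_j(x)g_{j-1}+a_j(x).$$
*Suppose $A_j$ and $a_j$ are affine with coefficients bounded by $B$, and $\|A_j(x)\|\le\Lambda$ on $\mathcal X$, where $\Lambda\ge1$. Then $y$ is $(2,\kappa,0)$-stable with $1/\kappa\le\mathrm{poly}(d,k,B)\,\Lambda^{2D}$.*

*(c) Under the same bounds, let $g_j=\tanh(A_j(x)g_{j-1}+a_j(x))$, with all pre-activations in $[-Z,Z]$ on $\mathcal X$. Then for every $\varepsilon\in(0,\frac12]$, $y$ is $(q,\kappa,\varepsilon)$-stable with*
$$q=O\big(e^{2Z}(Z+D\log\Lambda+\log(kB/\varepsilon))\big),\qquad 1/\kappa\le(dkB)^{O(q)}.$$

Part (c) includes ordinary fully connected tanh networks. For an ensemble, $g$ lists the units of all members, and the rank condition concerns only the averaged logits.

### 4.2 Hard Labels, Single Members and Kernels

Let $f,f'$ be circuits of fan-in two on $d\ge2$ bits, each with $N\ge d$ gates and depth at most $2\log_2N$. Let $g,g'$ be their gate values, and put $\nu=4\sqrt{2N+2}$. Define two members by the following logits, before centering:
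$$y^{(1)}=\tfrac1\nu\,(ff',\,-ff',\,g-3\cdot\mathbf 1,\,-3\cdot\mathbf 1),\qquad y^{(2)}=\tfrac1\nu\,(ff',\,-ff',\,-3\cdot\mathbf 1,\,g'-3\cdot\mathbf 1).$$
Both have the hard label determined by the product $ff'$. As in the multi-view picture of [1], each member reveals only part of the computation. Let $y=(y^{(1)}+y^{(2)})/2$.

**Theorem 3** (separations). *For this family:*

*(a) For every $f,f'$ and $\mathcal D$, the student of Theorem 1, trained on $y$, attains classification error at most $\gamma$ with probability at least $1-\delta$. The time required is $\mathrm{poly}(N,1/\gamma,\log(1/\delta))$.*

*(b) Suppose RSA cannot be inverted in probabilistic polynomial time. Then no polynomial-time learner attains error $1/4$ with probability $2/3$ for all $f,f',\mathcal D$ from random examples with hard labels. The same holds for examples labelled by $y^{(1)}$ alone, or by $y^{(2)}$ alone.*

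*(c) Suppose the difference of a method's first two logits lies in a function space of dimension at most $2^{d-1}$, chosen independently of the teacher. Under uniform inputs, its expected squared logit error is at least $\nu^{-2}$ for some $y$ in the family.*

Part (c) covers kernel methods with polynomially many samples, random-feature models, and networks linearized at initialization.

## 5 Discussion

In our setting, the dark knowledge is a set of simple equations linking the logits to one another and to the input. Taking the largest logit destroys these equations. A deep student can use them because its later blocks read its own partial answer.

Two problems remain. The first is to determine when ordinary training produces stable teachers. The second is to replace the explicit stability penalty by an effect of normalization or training noise.

# Appendix: Complete Proofs

## A Proof Plan and Parameters

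Section B shows that gradient descent reaches approximate stationary points. Section C gives two properties of the random initialization. Section D contains the energy argument and bounds the training error. Section E bounds the test error. Section F proves Theorems 2 and 3.

**Parameter A.1.** Fix $C=q^{O(q)}$ large enough for Lemma C.1. Require also that $C\ge1$ bound the Lipschitz constant on $\|z\|\le4$ of every monomial of degree at most $q$. Set
$$\tau_0=\frac{64C}\kappa,\qquad s=\frac{\kappa\varepsilon}{C\sqrt{d+k}},\qquad K=Cs^{-q},\qquad R=\frac{2K}{\kappa\varepsilon^2},\qquad\lambda=R^{-2}.$$
Then choose, in this order:

1. $n$ for Lemma E.1, whose requirement does not involve $L$ or $m$;
2. $L\ge\lceil400R^3\rceil$ large enough for Lemma D.1;
3. $\eta$ and $T$ as in Lemma B.3, independently of $m$;
4. $m\ge T^4$ large enough for Lemma C.1.

Each choice is polynomial in $\mathcal N$.

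**Fact A.2** (loss). *For $\|F\|\le4$, we have $\|\nabla^2_F\ell-I\|\le16/\tau\le1$. Consequently, for $\|y\|\le1$,*
$$\ell(0,y)\le1,\qquad\|\nabla_F\ell(F,y)-(F-y)\|\le\tfrac{16}\tau\|F-y\|.$$

*Proof.* Let $\pi=\mathrm{softmax}(F/\tau)$. On a zero-sum vector $\Delta$, the Hessian form is $\min_t\sum_c(k+1)\pi_c(\Delta_c-t)^2$. Each $(k+1)\pi_c$ lies in $[e^{-8/\tau},e^{8/\tau}]$, which gives the Hessian bound. The loss and its gradient vanish at $F=y$. The case $\tau=\infty$ is immediate. ∎

**Fact A.3** (penalty). *$P(A)$ is the squared Frobenius distance from $A$ to the closed convex cone $\{A:A+A^\top\preceq0\}$. Thus $P$ is convex and positively homogeneous of degree two. Its gradient is $2$-Lipschitz and vanishes at zero.*

**Fact A.4** (uniform sampling). *Let $f(\omega,z)$ be bounded by $B$ and $B$-Lipschitz in $z$ on a ball of radius $B$ in $\mathbb R^N$. With probability at least $1-\delta$, the average over $m\ge\mathrm{poly}(B,N,1/\gamma,\log(1/\delta))$ independent copies of $\omega$ is within $\gamma$ of its mean for every $z$.*

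This follows from Hoeffding's inequality on a $\gamma/(4B)$-net.

## B Gradient Descent Reaches Stationary Points

### B.1 Consequences of Tameness

At a tame point, each row $(w,b)$ satisfies $\|w\|\le1$ and $|b|\le2$. The function $\tanh$ and its first two derivatives are bounded by one. Hence $v_l$ and its first two derivatives in $z$ are bounded by $\|V_l\|$. The same bound holds in Frobenius norm for $\partial_hv_l$ and for its derivatives in unit directions.

Since $J\le1$, every training example satisfies
$$\frac1L\sum_l\|V_l\|^2\le R^2,\qquad\frac1L\sum_lP(\partial_hv_l(x_i,h_{l,i}))\le1,\qquad\|F(x_i)-y_i\|\le2.\tag{B.1}$$
In particular, $\|h_l\|\le R$ on every input. Write $\Gamma_{l,i}=I+\frac1L\partial_hv_l(x_i,h_{l,i})$.

**Lemma B.1** (no explosion). *Let $\theta$ be tame and fix a training example $i$.*

*(a) Every product of consecutive matrices $\Gamma_{l,i}$ has norm at most $5$.*

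*(b) Suppose $\hat h_0=0$ and $\hat h_{l+1}=\hat h_l+\frac1Lv_l(x_i,\hat h_l)+\xi_l$, where $\sum_l\|\xi_l\|\le\rho\le1/(50R)$. Then $\|\hat h_l-h_{l,i}\|\le10\rho$ for every $l$.*

*Proof.* For any $A$,
$$\|I+A/L\|^2\le1+2\sqrt{P(A)}/L+\|A\|^2/L^2.$$
By (B.1) and Cauchy–Schwarz, each product in (a) has norm at most $\exp(1+R^2/(2L))\le5$.

For (b), let $\Delta_l=\hat h_l-h_{l,i}$. Then $\Delta_{l+1}$ equals $\Gamma_{l,i}\Delta_l+\xi_l$ plus a remainder of norm at most $\|V_l\|\|\Delta_l\|^2/(2L)$. If the claim holds through step $l$, then (a) gives
$$\|\Delta_{l+1}\|\le5(\rho+50R\rho^2)\le10\rho.\qquad∎$$

### B.2 Gradient Calculations

Bold letters collect the $n$ training examples. Define
$$\mathcal L(\mathbf h)=\frac1n\sum_i\ell(h_i,y_i)+\sum_i(\|h_i-y_i\|-1)_+^2,$$
$$\mathcal C_l(\mathbf h,V)=\lambda\|V\|^2+\sum_iP(V\partial_h\phi_l(x_i,h_i)),$$
$$H_l(\mathbf h,\mathbf p,V)=\sum_i\langle p_i,V\phi_l(x_i,h_i)\rangle+\mathcal C_l(\mathbf h,V).$$
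Then $J=\mathcal L(\mathbf h_L)+\frac1L\sum_l\mathcal C_l(\mathbf h_l,V_l)$.

Set $\mathbf p_L=\nabla\mathcal L(\mathbf h_L)$. The forward pass, the backward pass and the gradient are
$$\mathbf h_{l+1}=\mathbf h_l+\tfrac1L\partial_{\mathbf p}H_l,\qquad\mathbf p_l=\mathbf p_{l+1}+\tfrac1L\partial_{\mathbf h}H_l,\qquad\nabla_{(V_l,W_l,b_l)}J=\tfrac1L\partial_{(V,W_l,b_l)}H_l.\tag{B.2}$$
All derivatives here are evaluated at $(\mathbf h_l,\mathbf p_{l+1},V_l)$.

At a tame point, $\|p_{L,i}\|\le6$ and $\|p_{l,i}-\Gamma_{l,i}^\top p_{l+1,i}\|\le2\|V_l\|^2/L$. Lemma B.1(a) therefore gives
$$\|p_{l,i}\|\le5(6+2R^2)\le40R^2.\tag{B.3}$$

We also need a regularity bound. Each coordinate of $\phi_l$ is $m^{-1/2}$ times a function of $z$ and one row. Suppose $\|h_i\|\le R+1$ and the rows of $W_l$ have norm at most $2$. Then the derivatives of $\phi_l$ in $(z,W_l,b_l)$ of order at most three are bounded by $\mathrm{poly}(R)$, independently of $m$. With Fact A.3, this gives the following statement on that region.

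> **(R)** If $\|V\|\le a$ and $\|p_i\|\le41R^2$, then the gradient of $H_l$ in $(\mathbf h,\mathbf p,V,W_l,b_l)$ is bounded and Lipschitz, with constants $\mathrm{poly}(n,k,R,a)$.

**Lemma B.2** (local smoothness). *There is $\beta=\mathrm{poly}(n,k,R,L)\ge1$, independent of $m$, such that at every tame $\theta$:*

- *$\|\nabla J(\theta)\|\le\beta$, and the gradient in any one row has norm at most $\beta/\sqrt m$;*
- *$\|\nabla J(\theta')-\nabla J(\theta)\|\le\beta\|\theta'-\theta\|$ whenever $\|\theta'-\theta\|\le1/\beta$.*

*Proof.* Here poly means a polynomial in $n,k,R,L$. Since $\|V_l\|\le R\sqrt L$, the first bound follows from (B.2), (B.3) and (R). A row enters only one coordinate of $\phi_l$, which supplies the factor $m^{-1/2}$.

Let $t=\|\theta'-\theta\|\le1/\beta$, and mark quantities at $\theta'$ by primes. We have $\|h'_{l,i}\|\le R+1$. The primed forward pass is a perturbed pass of $\theta$, with $\xi_l=(v'_l-v_l)(x_i,h'_{l,i})/L$. These perturbations have total size at most $\mathrm{poly}\cdot t$. For $\beta$ large enough, Lemma B.1(b) gives
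$$\|h'_{l,i}-h_{l,i}\|\le\mathrm{poly}\cdot t\le1.$$

By Fact A.2, $\|p'_{L,i}-p_{L,i}\|\le\mathrm{poly}\cdot t$. Subtracting the backward recursions gives
$$p'_{l,i}-p_{l,i}=\Gamma_{l,i}^\top(p'_{l+1,i}-p_{l+1,i})+\tfrac1L\big[\partial_{h_i}H'_l(\mathbf h'_l,\mathbf p'_{l+1},V'_l)-\partial_{h_i}H_l(\mathbf h_l,\mathbf p'_{l+1},V_l)\big].$$
By (R), the bracket is at most $\mathrm{poly}\cdot t$ as long as all $\|p'_{l+1,i}-p_{l+1,i}\|\le1$. Downward induction with Lemma B.1(a) yields $\|p'_{l,i}-p_{l,i}\|\le\mathrm{poly}\cdot t\le1$. Now apply (R) to the gradient formula in (B.2). ∎

**Lemma B.3** (convergence). *Let $\eta=\beta^{-2}$, $T=\lceil200L^4/\eta\rceil$ and $m\ge T^4$. Then $\theta_0,\dots,\theta_T$ are tame. At least 99% of the indices $t<T$ satisfy $\|\nabla J(\theta_t)\|\le L^{-2}$.*

*Proof.* Initially both regularizers vanish, so $J(\theta_0)\le1$ by Fact A.2. A step from a tame point has length at most $1/\beta$. Lemma B.2 then gives
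$$J(\theta_{t+1})\le J(\theta_t)-\tfrac\eta2\|\nabla J(\theta_t)\|^2.$$
Over $T$ steps, a row moves by at most $T\eta\beta/\sqrt m\le m^{-1/4}$. Tameness follows by induction.

Summing gives $\sum_{t<T}\|\nabla J(\theta_t)\|^2\le2/\eta$. Hence at most $2L^4/\eta\le T/100$ indices violate the gradient bound. ∎

## C Properties of the Random Blocks

Let $\Phi_l(\mathbf h)$ be the $m\times n(k+1)$ matrix formed from $\phi_l(x_i,h_i)$ and the columns of $\partial_h\phi_l(x_i,h_i)$, for $i\le n$. Apart from weight decay, $H_l$ depends on $V$ only through $V\Phi_l(\mathbf h)$.

**Lemma C.1.** *For $m\ge\mathrm{poly}(\mathcal N,n,L)$, with probability at least $1-\delta/2$ the following hold at every tame point.*

*(a) (Blocks imitate each other.) For all $l,l'$, all $V$ and all $\mathbf h$ with $\|h_i\|\le R$, there is $V'$ such that*
$$\|V'\|\le\|V\|,\qquad\|V'\Phi_l(\mathbf h)-V\Phi_{l'}(\mathbf h)\|_F\le L^{-2}\|V\|.$$

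*(b) (The last block represents polynomials.) For every $u$ of degree at most $q$ with $\sum_\alpha\|u_\alpha\|\le1$, there is $U$ with $\|U\|\le K$ such that $U\phi_{L-1}-u$ and its Jacobian in $h$ have norm at most $\kappa\varepsilon$ on $\|z\|\le4$.*

*Proof of (a).* Put $G_l=\Phi_l^\top\Phi_l$. At initialization, each entry is an average over independent rows of a bounded Lipschitz function of two points $z,z'$. Its mean does not depend on $l$. Moving the rows by $m^{-1/4}$ changes it by $O(Rm^{-1/4})$. Fact A.4 and a union bound therefore give $\|G_l-G_{l'}\|\le L^{-4}$, uniformly in the points.

For $m\ge n(k+1)$, write $\Phi_l=Q_lG_l^{1/2}$, where $Q_l$ has orthonormal columns. Take $V'=VQ_{l'}Q_l^\top$. Then $\|V'\|\le\|V\|$ and
$$V'\Phi_l-V\Phi_{l'}=VQ_{l'}\big(G_l^{1/2}-G_{l'}^{1/2}\big).$$
Conclude with the standard inequality $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$ for positive semidefinite matrices.

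*Proof of (b).* Write $\sigma=\tanh$ and $w=st$, with $t$ uniform on $[-1,1]^{d+k}$. Let $\mathrm{Leg}_\alpha(t)$ be the product of the Legendre polynomials of degrees $\alpha_j$. It is bounded by one on the cube. Rodrigues' formula and integration by parts give
$$\mathbb E_t\big[\mathrm{Leg}_\alpha(t)\sigma(b+s\langle t,z\rangle)\big]=c_\alpha s^{|\alpha|}z^\alpha\,\mathbb E_{t\sim\mu_\alpha}\sigma^{(|\alpha|)}(b+s\langle t,z\rangle).$$
Here $c_\alpha=\prod_j1/(2\alpha_j+1)!!$, and $\mu_\alpha$ has density proportional to $\prod_j(1-t_j^2)^{\alpha_j}$.

Derivatives of $\sigma$ of order at most $q+2$ are bounded by $q^{O(q)}$, by Cauchy's estimate. Its odd derivatives at zero are nonzero integers. A Taylor expansion at zero thus gives
$$\gamma_j:=\mathbb E_b\,\sigma^{(j)}(b)^2\ge q^{-O(q)}\qquad(0\le j\le q).$$
Define
$$\chi_\alpha(t,b)=\frac{\mathrm{Leg}_\alpha(t)\,\sigma^{(|\alpha|)}(b)}{c_\alpha\gamma_{|\alpha|}s^{|\alpha|}}.$$
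Then $|\chi_\alpha|\le K$, and
$$\mathbb E\big[\chi_\alpha(t,b)\sigma(\langle w,z\rangle+b)\big]=z^\alpha(1+r_\alpha(z)),$$
where $r_\alpha(0)=0$ and $\|\nabla r_\alpha\|\le q^{O(q)}s\sqrt{d+k}$. For $C$ large enough, this expectation is within $\kappa\varepsilon/2$ of $z^\alpha$, in value and gradient, on $\|z\|\le4$.

Apply Fact A.4 to these functions and their first derivatives, for all $|\alpha|\le q$. For $m$ large enough, sampling and row movement add at most $\kappa\varepsilon/2$. Finally, let column $r$ of $U$ be $m^{-1/2}\sum_\alpha u_\alpha\chi_\alpha(t_r,b_r)$, using the initial rows of the last block. ∎

## D Stationary Points Fit the Teacher

The next lemma is the main step. It makes no use of the stability of the teacher.

**Lemma D.1** (energy). *Assume Lemma C.1(a), and let $L\ge\mathrm{poly}(n,k,R)$. If $\theta$ is tame and $\|\nabla J(\theta)\|\le L^{-2}$, then*
$$\min_VH_{L-1}(\mathbf h_L,\mathbf p_L,V)\ge-2.$$

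*Proof.* Let $O_*(\cdot)$ hide factors polynomial in $n,k,R$ and independent of $L$ and $m$. Define
$$e_l=\partial_VH_l(\mathbf h_l,\mathbf p_{l+1},V_l),\qquad E_l=H_l(\mathbf h_l,\mathbf p_l,V_l).$$
By (B.2), $\|e_l\|\le1/L$.

**Step 1: some block has energy at least about $-1$.** The cost $\mathcal C_l$ is homogeneous of degree two in $V$. Euler's identity gives
$$\langle e_l,V_l\rangle=\sum_i\langle p_{l+1,i},v_l(x_i,h_{l,i})\rangle+2\,\mathcal C_l(\mathbf h_l,V_l).\tag{D.1}$$
With (B.3), this implies $2\lambda\|V_l\|^2\le(1+40nR^2)\|V_l\|$. Thus $\|V_l\|=O_*(1)$, and the constants in (R) are $O_*(1)$. In particular, consecutive states $\mathbf h_l$ differ by $O_*(1/L)$, as do consecutive $\mathbf p_l$.

Equation (D.1) also says
$$H_l(\mathbf h_l,\mathbf p_{l+1},V_l)=\langle e_l,V_l\rangle-\mathcal C_l(\mathbf h_l,V_l).$$
The average of these costs is at most $J\le1$. Hence some index $l_0$ satisfies
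$$E_{l_0}\ge-1-O_*(1/L).\tag{D.2}$$

**Step 2: a block conserves its own energy.** Expand around $(\mathbf h_l,\mathbf p_{l+1},V_l)$, using (B.2) and (R). Both $H_l(\mathbf h_l,\mathbf p_l,V_l)$ and $H_l(\mathbf h_{l+1},\mathbf p_{l+1},V_l)$ equal
$$H_l(\mathbf h_l,\mathbf p_{l+1},V_l)+\tfrac1L\langle\partial_{\mathbf h}H_l,\partial_{\mathbf p}H_l\rangle+O_*(L^{-2}).$$
Therefore $E_l=H_l(\mathbf h_{l+1},\mathbf p_{l+1},V_l)+O_*(L^{-2})$.

**Step 3: its weights nearly minimize that energy.** By (R),
$$\partial_VH_l(\mathbf h_{l+1},\mathbf p_{l+1},V_l)=e_l+O_*(1/L)=O_*(1/L).$$
The function $H_l$ is $2\lambda$-strongly convex in $V$. Its value therefore exceeds its minimum by at most the squared gradient norm divided by $4\lambda$. Together with Step 2,
$$E_l\le\min_VH_l(\mathbf h_{l+1},\mathbf p_{l+1},V)+O_*(L^{-2}).\tag{D.3}$$

**Step 4: compare with the next block.** For $l<L-1$, use Lemma C.1(a) to let block $l$ imitate $V_{l+1}$ at the states $\mathbf h_{l+1}$. The weight decay term does not increase, and the other terms change by $O_*(L^{-2})$. Substituting into (D.3) gives
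$$E_l\le E_{l+1}+O_*(L^{-2}).$$

Sum these inequalities from $l_0$ onwards, then apply (D.3) at $l=L-1$. By (D.2), the minimum in the statement is at least $-1-O_*(1/L)$. This is at least $-2$ for our choice of $L$. ∎

**Lemma D.2** (training error). *Assume also Lemma C.1(b), and let $y$ be $(q,\kappa,\varepsilon)$-stable. Then*
$$\frac1n\sum_i\|F(x_i)-y_i\|^2\le(6\varepsilon)^2.$$

*Proof.* Take $u$ from Definition 3.1 and $U$ from Lemma C.1(b). Put
$$F_i=F(x_i),\qquad r_i=F_i-y_i,\qquad\tilde u_i=U\phi_{L-1}(x_i,F_i),\qquad\bar u_i=u(x_i,F_i)-u(x_i,y_i).$$
By (B.1), $\|F_i\|\le3$. Integrating along the segment from $y_i$ to $F_i$, and using the approximation bounds, gives
$$\langle r_i,\bar u_i\rangle\le-\kappa\|r_i\|^2,\qquad\|\bar u_i\|\le C\|r_i\|,\qquad\|\tilde u_i-\bar u_i\|\le2\kappa\varepsilon.$$
By Fact A.2 and $\tau\ge64C/\kappa$,
$$\langle\nabla_F\ell(F_i,y_i),\tilde u_i\rangle\le-\tfrac34\kappa\|r_i\|^2+4\kappa\varepsilon\|r_i\|\le-\tfrac\kappa2\|r_i\|^2+16\kappa\varepsilon^2.$$

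The gradient of $(\|r_i\|-1)_+^2$ is a nonnegative multiple of $r_i$. It is nonzero only if $\|r_i\|>1$, and then $\langle r_i,\tilde u_i\rangle\le0$. Thus
$$\sum_i\langle p_{L,i},\tilde u_i\rangle\le-\frac\kappa{2n}\sum_i\|r_i\|^2+16\kappa\varepsilon^2.\tag{D.4}$$

The symmetric part of $U\partial_h\phi_{L-1}(x_i,F_i)$ is negative semidefinite, so $P$ vanishes on its positive multiples. Apply Lemma D.1 with $V=(R/K)U$, for which $\lambda\|V\|^2\le1$. We obtain
$$\sum_i\langle p_{L,i},\tilde u_i\rangle\ge-3K/R=-\tfrac32\kappa\varepsilon^2.$$
Comparing with (D.4) bounds the mean squared error by $35\varepsilon^2$. ∎

## E Generalization and Proof of Theorem 1

The student has many more parameters than examples, so we need a bound independent of its depth and width. Let $\|\cdot\|_{\mathcal D}$ and $\|\cdot\|_n$ denote the population and empirical $L^2$ norms.

**Lemma E.1.** *For $n\ge\mathrm{poly}(\mathcal N)$, the following holds with probability at least $1-\delta/2$ over the inputs. Every $(q,\kappa,\varepsilon)$-stable teacher and every tame student with $L\ge\lceil400R^3\rceil$ satisfy*
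$$\|F-y\|_{\mathcal D}\le\|F-y\|_n+8\varepsilon.$$

*Proof.* **A finite set of teachers.** Cover the admissible coefficient vectors of $u$ by cells of diameter $\kappa\varepsilon$ in the norm $\sum_\alpha\|u_\alpha\|$. This takes $\exp(\mathrm{poly}(\mathcal N))$ cells. For each cell that contains the polynomial of a stable teacher, fix one such teacher $\hat y$, with polynomial $\hat u$.

If the polynomial $u$ of $y$ lies in the same cell, Definition 3.1 gives
$$\kappa\|y(x)-\hat y(x)\|\le\|u(x,y(x))\|+\|\hat u(x,\hat y(x))\|+\|(u-\hat u)(x,\hat y(x))\|\le3\kappa\varepsilon.\tag{E.1}$$

**A finite set of students.** Put $\rho=1/(100R)$ and $S=\lceil400R^3\rceil$. Split the blocks into $S$ consecutive groups $I_j$, each of size at most $2L/S$. Let $\Psi_j(x,h)$ be the composition of the blocks in $I_j$, and set
$$\alpha_j=\frac1L\sum_{l\in I_j}\|V_l\|,\qquad f_j=\frac1L\sum_{l\in I_j}v_l.$$
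Within group $j$ the state moves by at most $\alpha_j$. Hence $\|\Psi_j(x,h)-h-f_j(x,h)\|\le\alpha_j^2$. By Cauchy–Schwarz, $\sum_j\alpha_j^2\le2R^2/S\le\rho/2$.

Each $f_j$ has the form $\sum_rc_r\tanh(\langle w_r,z\rangle+b_r)$, with $\sum_r\|c_r\|\le R$, $\|w_r\|\le1$ and $|b_r|\le2$. Sample its terms with probabilities proportional to $\|c_r\|$, as in Maurey's method. Apply Fact A.4 to each coordinate, and round the sampled parameters to a grid.

This gives $\hat f_j$ within $\rho/(2S)$ of $f_j$ on $\|x\|\le1$, $\|h\|\le R+1$. It belongs to a fixed set of $\exp(\mathrm{poly}(d,k,R))$ functions. With $\hat\Psi_j(x,h)=h+\hat f_j(x,h)$, on that region,
$$\sum_j\sup\|\Psi_j-\hat\Psi_j\|\le\rho.\tag{E.2}$$

**A robust error.** Let $\mathrm{err}_\rho(\Psi;x)$ be the supremum of $\|\hat h_S-\hat y(x)\|$ over trajectories
$$\hat h_0=0,\qquad\hat h_j=\Psi_j(x,\hat h_{j-1})+\xi_j,\qquad\sum_j\|\xi_j\|\le\rho.$$
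Trajectories of $\Psi$ with total perturbation at most $2\rho$ remain in $\|h\|\le R+1$.

By (E.2), the unperturbed trajectory of $\Psi$ is a $\rho$-perturbed trajectory of $\hat\Psi$. By induction on $j$, every $\rho$-perturbed trajectory of $\hat\Psi$ is a $2\rho$-perturbed trajectory of $\Psi$. Therefore
$$\|F(x)-\hat y(x)\|\le\mathrm{err}_\rho(\hat\Psi;x)\le\mathrm{err}_{2\rho}(\Psi;x)\le R+2.\tag{E.3}$$
At a training input, Lemma B.1(b) gives
$$\mathrm{err}_{2\rho}(\Psi;x_i)\le\|F(x_i)-\hat y(x_i)\|+20\rho,$$
and $20\rho\le\varepsilon$.

Apply Hoeffding's inequality to $\min\{\mathrm{err}_\rho(\hat\Psi;\cdot),R+2\}^2$, with a union bound over all pairs $(\hat\Psi,\hat y)$. For $n\ge\mathrm{poly}(\mathcal N)$, with probability at least $1-\delta/2$, each population mean exceeds its empirical mean by at most $\varepsilon^2$.

By (E.3), it follows that $\|F-\hat y\|_{\mathcal D}\le\|F-\hat y\|_n+2\varepsilon$. Replacing $\hat y$ by $y$ on both sides costs $6\varepsilon$, by (E.1). ∎

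**Proof of Theorem 1.** The events of Lemmas C.1 and E.1 do not depend on the teacher. They hold together with probability at least $1-\delta$. On their intersection, Lemmas D.2 and E.1 give $\|F-y\|_{\mathcal D}\le14\varepsilon$ at every tame point with gradient norm at most $L^{-2}$. Lemma B.3 gives the second assertion. ∎

## F Proofs for the Teacher Families

### F.1 Proof of Theorem 2

**Removing the unknown basis.** Suppose a polynomial map $u_0(x,\xi)$ into $\mathbb R^N$ satisfies
$$\langle\Delta,\partial_\xi u_0(x,\xi)\Delta\rangle\le-\kappa_0\|\Delta\|^2$$
for all $x\in\mathcal X$ and all $\xi,\Delta$, where $\kappa_0\le1$. Define
$$u(x,h)=(M^+)^\top u_0\big(x,M^+(h-c)\big)-(I-MM^+)(h-c).$$
Then $\|u(x,y(x))\|\le B\|u_0(x,g(x))\|$. Moreover,
$$\langle\Delta,\partial_hu\,\Delta\rangle\le-\kappa_0\|M^+\Delta\|^2-\|(I-MM^+)\Delta\|^2\le-\frac{\kappa_0}{B^2}\|\Delta\|^2.$$

For degree $q$, the sum of the coefficient norms of $u$ is at most $(dkB)^{O(q)}$ times one plus that of $u_0$. Dividing $u$ by this bound gives the normalization in Definition 3.1. The resulting tolerance is at most
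$$B^3\sup_x\|u_0(x,g(x))\|/\kappa_0.\tag{F.1}$$
It remains to construct $u_0$. Note that $D\le N\le k$.

**Part (a).** Assign a variable $\xi_j$ to each gate. For an input node $a$, let $\xi_a$ denote its bit, which is a linear function of $x$. If gate $j$ has inputs $a,b$, put $s_j=(\xi_a+\xi_b)/2$.

On Boolean values, $\xi_a\xi_b=2s_j^2-1$. The gate is therefore computed by
$$Q_j=c_0+c_1\xi_a+c_2\xi_b+c_3(2s_j^2-1),$$
with coefficients bounded by one. For an input node, put $Q_a=\xi_a$.

Let $\psi(t)=t+t^3$, which equals $2t$ on $\{-1,0,1\}$. At $\xi=g(x)$,
$$\psi(\xi_j)=2Q_j,\qquad\psi(s_j)=Q_a+Q_b.$$
Write these $2N$ equations as $\psi(\zeta_i)=T_i$, where the $\zeta_i$ are the affine forms $\xi_j$ and $s_j$. Give $\xi_j$ level $2\,\mathrm{depth}(j)$, and give $s_j$ the preceding level.

Apart from terms depending only on $x$, each $T_i$ is a sum of at most six univariate polynomials in forms $\zeta_a$ of lower level. Each has derivative at most $5\sqrt{\psi'(\zeta_a)}$ in absolute value. Write $a\to i$ for these dependencies, counted with multiplicity. Define
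$$\omega_a=2+150\sum_{i:\,a\to i}\omega_i,\qquad u_0=-\sum_i\omega_i\big(\psi(\zeta_i)-T_i\big)\nabla_\xi\zeta_i.$$
This map has degree at most three and vanishes at $g(x)$. Counting paths in the dependency graph gives $\sum_a\omega_a\le N2^{O(D)}$.

Put $t_i=\sqrt{\psi'(\zeta_i)}\,|\langle\nabla_\xi\zeta_i,\Delta\rangle|$. Since $\psi'\ge1$,
$$\langle\Delta,\partial_\xi u_0\Delta\rangle\le-\sum_i\omega_i\Big(t_i^2-5t_i\sum_{a\to i}t_a\Big)\le-\sum_i\omega_i\Big(\tfrac12t_i^2-75\sum_{a\to i}t_a^2\Big)=-\sum_it_i^2\le-\|\Delta\|^2.$$
Thus $\kappa_0=1$, which proves (a).

**Parts (b) and (c).** Let $\psi$ be a polynomial with $\psi'\ge1$ on $\mathbb R$, applied coordinatewise. With $\xi_0=0$, define block $j$ of $u_0$ by
$$-\Lambda^{-2j}\big(\psi(\xi_j)-A_j(x)\xi_{j-1}-a_j(x)\big).$$
Put $t_j=\Lambda^{-j}\|\Delta_j\|$ and $t_0=0$. Then
$$\langle\Delta,\partial_\xi u_0\Delta\rangle\le-\sum_j(t_j^2-t_jt_{j-1})\le-\frac12\sum_j(t_j-t_{j-1})^2\le-\frac1{2D^2}\sum_jt_j^2.$$
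We may therefore take $\kappa_0=\Lambda^{-2D}/(2D^2)$. For (b), choose $\psi(t)=t$.

For (c), truncate $\operatorname{artanh}t=\sum_{i\ge0}t^{2i+1}/(2i+1)$ at degree $q$. The truncation has derivative at least one everywhere. On $|t|\le\tanh Z$, its error is at most
$$(\tanh Z)^q\cosh^2Z\le\exp\big(2Z-qe^{-2Z}\big).$$
Thus $\|u_0(x,g(x))\|\le\sqrt k\exp(2Z-qe^{-2Z})$. The stated choice of $q$ makes (F.1) at most $\varepsilon$. It also gives $\Lambda^{2D}\le2^{O(q)}$, and hence the bound on $1/\kappa$. ∎

### F.2 Proof of Theorem 3

**Part (a).** The vector $(g,g',ff')$ lists the gates of a circuit of depth $O(\log N)$. The difference of the first two logits of $y$ recovers $ff'$. Subtracting their mean from the remaining logits recovers $g$ and $g'$, up to known shifts and scales. Centering affects neither operation. Thus $y$ exposes this circuit with condition $\mathrm{poly}(N)$, and Theorems 1 and 2(a) apply.

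The largest logit exceeds all others by at least $2/\nu$. The student is therefore correct whenever $\|F-y\|<1/\nu$. Markov's inequality bounds its classification error by $(14\varepsilon\nu)^2$. Choose $\varepsilon=\sqrt\gamma/(14\nu)$, and stop at the first iterate that meets the gradient bound.

**Part (b).** We use the following theorem of Kearns and Valiant [12]. If polynomial-size Boolean formulas are weakly PAC learnable in polynomial time, with any efficiently evaluable hypotheses, then RSA can be inverted in probabilistic polynomial time.

By balancing and padding, any such formula can serve as $f'$, with $N$ polynomial. Take $f$ to be a known circuit for the constant $1$. From an example $(x,f'(x))$, we can compute both the hard label and all of $y^{(1)}(x)$. Predicting the hard label amounts to predicting $f'$. A learner for either kind of example would therefore learn formulas. For $y^{(2)}$, exchange $f$ and $f'$.

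**Part (c).** This is the standard dimension argument. Take $f=1$ and let $f'$ range over the $2^d$ parities, which are orthonormal under uniform inputs. The squared norms of their projections onto a subspace sum to its dimension. Their average squared distance from a subspace of dimension at most $2^{d-1}$ is thus at least $1/2$. This remains true after averaging over a random subspace chosen independently of the parity.

The difference of the teacher's first two logits is $2f'/\nu$. The difference of two coordinates of $F-y$ is at most $\sqrt2\,\|F-y\|$ in absolute value. Hence, for some parity, the expected squared logit error is at least $\frac12\cdot\frac4{\nu^2}\cdot\frac12=\nu^{-2}$. ∎
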